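# ON THE RATE OF APPROXIMATING THE ZERO OF A REGRESSION FUNCTION FROM BELOW WHEN THE ERRORS ARE MULTIPLICATIVE

Claude

*Autonomous unpublished manuscript*

> The zero $\theta$ of a regression function is sought from responses $(x-\theta)\xi$, where $\xi$ has positive mean and finite variance. If both sides of $\theta$ may be used, geometric convergence is possible. It is shown that, when a certain Kullback–Leibler integral $C$ is finite, every procedure which exceeds $\theta$ only finitely often has, for almost every $\theta$, an error of at least $\exp\{-(C+o(1))n/\log n\}$. Allowing $O(n^\gamma)$ overshoots, $\gamma<1$, only replaces $C$ by $C/(1-\gamma)$. The bound is attained by a procedure which does not depend on the law of $\xi$. For lognormal $\xi$, $C=\zeta(3)/\operatorname{Var}\log\xi$. For normal $\xi$, $C$ is infinite and the best exponent from below is of order $n/(\log n)^{1/2}$.

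*AMS subject classifications.* 62L20, 62L05.

*Key words and phrases.* Stochastic approximation, approximation from below, multiplicative errors, Kullback–Leibler information, sequential design.

## 1. Introduction

Suppose that at each real level $x$ one can observe a response $Y(x)$, whose law depends measurably on $x$, with mean $M(x)$ and variance $\sigma^2(x)$. The function $M$ has a single zero $\theta$. A *procedure* chooses the level $X_n$ as a Borel function of the earlier responses $Y_1,\dots,Y_{n-1}$ and of an auxiliary random variable $U$ with a fixed law. Given $\mathscr F_n=\sigma(U,Y_1,\dots,Y_{n-1})$, the response $Y_n$ is distributed as $Y(X_n)$. A trial with $X_k>\theta$ is called an *overshoot*, and $N_n$ denotes the number of overshoots among the first $n$ trials.

Motivated by the dosage problem of Eichhorn and Zacks (1973), Anbar (1977) studied the recursion

$$X_{n+1}=X_n-a_n(Y_n+b_n).\tag{1}$$

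He showed, under regularity conditions, that with $a_n=A/n$ and a suitable bias $b_n$ of order $(\log\log n/n)^{1/2}$ one has $X_n\to\theta$ and $\sup N_n<\infty$ a.s. When the variance at $\theta$ is positive, the iterated logarithm is the familiar price of a guarantee for all large $n$. Lower bounds of this kind were given by Farrell (1964) for tests, by Duchi and Haque (2024) for time-uniform estimation, and by Pham, Rinaldo and Sarkar (2025) for the Robbins–Monro process. Yu, Banerjee and Ritov (2025) treat flat zeros and jumps, with constant variance and with levels on both sides of $\theta$.

Anbar's condition on the bias requires a constant to exceed a multiple of $\sigma=\lim_{x\to\theta}\sigma(x)$. His assumptions allow $\sigma=0$. Then every positive constant will do, and the theorem gives no indication of how fast $\theta$ can be approached from below. This is the case when the response is measured with a relative error, so that for some $K,K_1>0$ and all $x$

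$$(x-\theta)M(x)\ge K_1(x-\theta)^2,\qquad EY(x)^2\le K^2(x-\theta)^2.\tag{2}$$

The basic example is

$$Y(x)=(x-\theta)\xi,\qquad \xi\text{ has a law }F\text{ with mean }\alpha>0\text{ and finite variance}.\tag{3}$$

It is well known that under (2) the recursion (1), with $b_n=0$ and a small constant step $a$, converges geometrically; see Polyak (1987) and Schmidt and Le Roux (2013). Indeed each step multiplies the mean square error by at most $1-2aK_1+a^2K^2$. The closest earlier lower bound is that of Ding, Peres, Ranade and Zhai (2019). They studied (3) as a control problem, with a normal prior on $\theta$, and proved for a class of densities including the normal that no procedure converges faster than a certain geometric rate. None of these results restricts the overshoots.

In this paper the effect of that restriction is studied. Let $F_u$ be the law of $u\xi$, let $I(u)=\int\log(dF/dF_u)\,dF$, with $I(u)=\infty$ unless $F\ll F_u$, and put

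$$C(F)=\int_0^1\frac{I(u)}{1-u}\,du=\int_0^\infty I(1-e^{-r})\,dr.\tag{4}$$

Since $F_u$ and $F$ have different means for $u\neq1$, $C(F)>0$. It is proved that if $C(F)<\infty$ and $0\le\gamma<1$, the smallest error attainable in (3) subject to $N_n=O(n^\gamma)$ is

$$|X_n-\theta|=\exp\Big\{-\Big(\frac{C(F)}{1-\gamma}+o(1)\Big)\frac n{\log n}\Big\},\tag{5}$$

apart from a Lebesgue null set of values of $\theta$. Approximation from below is the case $\gamma=0$.

The lower bound (Section 2) covers all procedures, including those which use $F$. The procedure which attains it (Sections 3 and 4) depends only on $\gamma$. It requires (2) and convergence of the law of $Y(x)/(x-\theta)$ to $F$, at a mild rate, as $x\uparrow\theta$. Normal errors, for which $C(F)=\infty$, are treated in Section 5.

## 2. A lower bound for all procedures

In this section the model is (3), with $F$ fixed, and $P_\theta$ denotes probability when the zero is $\theta$. The proof compares $\theta$ with the false zeros which the procedure has to pass. Such changes of measure are classical (Farrell (1964), Lai and Robbins (1985)). Here they are applied to all the points $\theta-e^{-t}$ together and integrated over $t$.

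**THEOREM 1.** *Assume* (3) *and $C(F)<\infty$, and let any procedure be given. Then for Lebesgue almost every $\theta$ and every $0\le\gamma<1$,*

$$\limsup_{n\to\infty}\frac{\log n}{n}\,\log\frac1{|X_n-\theta|}\le\frac{C(F)}{1-\gamma}\qquad P_\theta\text{-a.s. on }\{N_n=O(n^\gamma)\}.$$

PROOF. Write $C=C(F)$ and $Y_k=(X_k-\theta)\xi_k$, where the $\xi_k$ are independent with law $F$ and $\xi_k$ is independent of $\mathscr F_k$. For $u>0$ let $p(u,\cdot)$ be the density with respect to $F$ of the absolutely continuous part of $F_u$, chosen jointly measurable. Put $\ell=-\log p\in(-\infty,\infty]$. Then

$$Ee^{-\ell(u,\xi)}\le1,\qquad E\ell(u,\xi)=I(u).\tag{6}$$

Let $t_k=\log(1/|X_k-\theta|)\in(-\infty,\infty]$ and $t_n^*=\max_{k\le n}t_k$. For $t>0$ let $\tau(t)$ be the number of indices $k$ with $t_k^*<t$. Thus $\{k\le\tau(t)\}\in\mathscr F_k$, and $t\le t_n^*$ implies $\tau(t)<n$. Put $x_t=\theta-e^{-t}$. For $k\le\tau(t)$ define

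$$u_k(t)=\frac{X_k-x_t}{X_k-\theta}=\begin{cases}1-e^{-(t-t_k)}&\text{if }X_k<\theta,\\ 1+e^{-(t-t_k)}&\text{if }X_k>\theta,\end{cases}\qquad \ell_k(t)=\ell(u_k(t),\xi_k).$$

When $\tau(t)<\infty$ let $\Lambda(t)=\sum_{k\le\tau(t)}\ell_k(t)$. This is the log likelihood ratio of $\theta$ against $x_t$ just before the procedure first comes within $e^{-t}$ of $\theta$. Its integral over $t$ will be bounded from below and from above. Lebesgue measure is denoted by $|\cdot|$.

*Step 1. The bound from below.* Finiteness of $C$ is not used in this step. Let $G$ be the set of $t>0$ for which $m=\tau(t)$ is finite and $t_{m+1}\ge t+(m+1)^{-2}$. Since $\tau(t)=m$ implies $t_{m+1}\ge t$,

$$|\{t>0:\tau(t)<\infty\}\setminus G|\le\sum_{m\ge0}(m+1)^{-2}<2.\tag{7}$$

It will be shown that for almost every $\theta$

$$W=\int_G\frac{e^{-\Lambda(t)}\,dt}{(N_{\tau(t)}+1)\log^3(\tau(t)+2)}<\infty\qquad P_\theta\text{-a.s.}\tag{8}$$

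Fix $\theta$, $t$ and $m$, and write $x=x_t$. The event $A=\{t\in G,\ \tau(t)=m\}$ is determined by $U,Y_1,\dots,Y_m$. Let $g_m=X_{m+1}-x$, and let $\nu_m$ be the number of $k\le m+1$ with $X_k>x$. On $A$ none of $X_1,\dots,X_m$ lies in $[x,\theta]$, and $|X_{m+1}-\theta|\le(\theta-x)\exp\{-(m+1)^{-2}\}$. Hence on $A$

$$g_m>0,\qquad \nu_m=N_m+1,\qquad g_m/2\le\theta-x\le2(m+1)^2g_m.$$

Under $P_x$ the conditional law of $Y_k/(X_k-\theta)$, for $k\le\tau(t)$, is $F_{u_k(t)}$. This law dominates the measure $p(u_k(t),z)F(dz)$. Integrating out $Y_m,\dots,Y_1$ in turn therefore gives

$$E_\theta\Big[\frac{1_A\,e^{-\Lambda(t)}}{N_m+1}\Big]\le E_x\Big[\frac{1\{0<g_m/2\le\theta-x\le2(m+1)^2g_m\}}{\nu_m}\Big].$$

Now integrate over $\theta\in[-b,b]$ and $t>0$, using $dt=dx/(\theta-x)$. For fixed $x$, neither $P_x$ nor $g_m$ nor $\nu_m$ involves $\theta$. The integral of $d\theta/(\theta-x)$ over the range in the indicator is $\log 4(m+1)^2\le4\log(m+2)$. Thus

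$$\int_{-b}^bE_\theta W\,d\theta\le\int_{-b-1}^bE_x\sum_{m\ge0}\frac{4\cdot1\{X_{m+1}>x\}}{\nu_m\log^2(m+2)}\,dx\le(2b+1)\sum_{i\ge1}\frac4{i\log^2(i+1)}<\infty.$$

The second inequality holds because $\nu_m\le m+1$, and $\nu_m$ takes each value at most once among the $m$ with $X_{m+1}>x$. This proves (8).

Let $E\subset G\cap(0,t_n^*]$ be a Borel set with $0<|E|<\infty$. Then $\int_Ee^{-\Lambda^+}dt\le W(N_n+1)\log^3(n+2)$, and Jensen's inequality yields

$$\int_E\Lambda(t)^+dt\ \ge\ |E|\log\frac{|E|}{(1+W)(N_n+1)\log^3(n+2)}.\tag{9}$$

*Step 2. The contribution of one trial.* Fix $\theta$ satisfying (8), and fix $\varepsilon>0$. The function $\psi(y)=y+e^{-y}-1$ satisfies $\psi(y)\ge(y-1)^+$, and $E\psi(\ell(u,\xi))\le I(u)$ by (6). By (4) and dominated convergence there is $R\ge1$ such that

$$H(z)=\int_0^\infty\big(\ell(1-e^{-r},z)-R\big)^+dr\qquad\text{satisfies}\qquad EH(\xi)\le\varepsilon.$$

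Choose $\eta>0$ with $\eta e^{\eta R}\le\varepsilon e^{-R}$. Then for all $y$

$$e^{\eta\min(y,R)}\le1+\eta y+\eta\varepsilon\psi(y).$$

For $y\le R$ this follows from $e^{\eta y}-1-\eta y\le\frac12\eta^2y^2e^{\eta R}$ and $\psi(y)\ge\frac12y^2e^{-R}$. For $y>R$ the left side is constant and the right side increases. Consequently

$$E\exp\{\eta\min(\ell(u,\xi),R)\}\le1+\eta(1+\varepsilon)I(u).\tag{10}$$

Overshoots need a separate estimate, because $I(u)$ may be infinite for $u>1$. Let $u=1+e^{-r}$, and let $h(r)=\int(\sqrt{dF}-\sqrt{dF_u})^2$. The squared Hellinger distance is symmetric, is invariant under a change of scale, and does not exceed the Kullback–Leibler information. Hence $h(r)\le I(1/u)$, and the substitution $v=1/u$ gives

$$\int_0^\infty h(r)\,dr\le\int_{1/2}^1\frac{I(v)}{v(1-v)}\,dv\le2C.\tag{11}$$

The variable $\chi=1-e^{-\ell(u,\xi)/2}\le1$ has $E\chi=h(r)/2$ and $E\chi^2\le h(r)$. The function $f(y)=\min\{(1-y)^{-2\eta},e^{\eta R}\}$ is bounded on $(-\infty,1]$ and smooth near $0$. So $f(y)-1-2\eta y$ is at most a constant times $y^2$, and there is $c_1=c_1(\eta,R)$ with

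$$E\exp\{\eta\min(\ell(1+e^{-r},\xi),R)\}=Ef(\chi)\le1+\eta c_1h(r).\tag{12}$$

Also $P\{\ell(1+e^{-r},\xi)>R\}\le h(r)/(1-e^{-1/2})^2\le7h(r)$. By (11), the function $H'(z)=|\{r>0:\ell(1+e^{-r},z)>R\}|$ has $EH'(\xi)\le14C$.

*Step 3. The bound from above.* Let $\Gamma_n$ be the set of $t>0$ such that $\ell_k(t)>R$ for some overshoot $k\le\min(n,\tau(t))$. Its measure is at most the sum of $H'(\xi_k)$ over the overshoots $k\le n$. Since $X_k$ and $N_k$ are $\mathscr F_k$-measurable,

$$E_\theta\sum_{k:X_k>\theta}\frac{H'(\xi_k)}{N_k\log^2(N_k+1)}\le14C\sum_{i\ge1}\frac1{i\log^2(i+1)}<\infty.$$

It follows that

$$|\Gamma_n|=O(N_n\log^2n)\qquad\text{a.s.}\tag{13}$$

For $k\le\tau(t)$ put $A_k(t)=(1+\varepsilon)I(1-e^{-(t-t_k)})$ if $X_k<\theta$, and $A_k(t)=c_1h(t-t_k)$ if $X_k>\theta$. Let

$$Z_n(t)=\sum_{k\le\min(n,\tau(t))}\big[\min(\ell_k(t),R)-A_k(t)\big],\qquad V(t)=\sup_{n\ge0}Z_n(t)\ge0.$$

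By (10) and (12), $e^{\eta Z_n(t)}$ is a nonnegative supermartingale starting at 1. The maximal inequality gives $P_\theta\{V(t)>y\}\le e^{-\eta y}$, so $E_\theta V(t)^2\le2/\eta^2$ for every $t$. Therefore

$$\sum_{i\ge1}E_\theta\Big(\frac1{i2^i}\int_0^{2^i}V(t)\,dt\Big)^2<\infty,$$

which implies

$$\int_0^TV(t)\,dt=o(T\log T)\qquad\text{a.s. as }T\to\infty.\tag{14}$$

If $0<t\le t_n^*$ and $t\notin\Gamma_n$, then

$$\Lambda(t)^+\le V(t)+\sum_{k\le\tau(t)}A_k(t)+\sum_{k\le\tau(t),\,X_k<\theta}(\ell_k(t)-R)^+.$$

The $k$th trial enters these sums only if $k\le n$ and $t>t_k$. By (4) and (11), for every finite $T\in(0,t_n^*]$,

$$\int_{(0,T]\setminus\Gamma_n}\Lambda(t)^+dt\le\int_0^TV(t)\,dt+(1+\varepsilon)Cn+2c_1CN_n+\sum_{k\le n}H(\xi_k).\tag{15}$$

*Step 4. Comparison.* Consider a sample point at which (8), (13), (14) and the strong law for $H(\xi_k)$ hold, and at which $N_n=O(n^\gamma)$. Suppose that $c>0$ and that $t_n^*\ge T_n=cn/\log n$ for infinitely many $n$. For these $n$ let $E_n=(G\cap(0,T_n])\setminus\Gamma_n$. By (7) and (13), $|E_n|\sim T_n$. Hence (9), (14) and (15) give

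$$(c(1-\gamma)+o(1))\,n\le\int_{E_n}\Lambda(t)^+dt\le((1+\varepsilon)C+\varepsilon+o(1))\,n.$$

Letting $\varepsilon\to0$ along a sequence shows that $c\le C/(1-\gamma)$. Since $t_n\le t_n^*$, the theorem follows. ∎

## 3. Auxiliary lemmas

In this section a substitute for the likelihood ratio is prepared which can be estimated from the data. Let $\rho(Q,Q')$ be the supremum of $|\int f\,dQ-\int f\,dQ'|$ over functions $f$ with Lipschitz constant 1. Let $\Delta(Q,Q')$ be the uniform distance between the distribution functions. The law $F_0$ is the unit mass at 0.

For $B=1,2,\dots$ let $\Phi_B$ be the class of functions $\varphi(r,z)$ on $[0,\infty)\times\mathbb R$ which vanish outside $[0,B]\times[-B,B]$, satisfy $|\varphi|\le B$, and have Lipschitz constant at most $B$ in each variable. For a law $Q$ put

$$a(\varphi,Q)=\int_0^\infty\!\!\int\varphi(r,z)\,Q(dz)\,dr,\qquad b(\varphi,Q)=\int_0^\infty\!\!\int\big[e^{\varphi(r,(1-e^{-r})z)}-1\big]Q(dz)\,dr,$$

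and $J=a-b$. Note that $J\le2B^2$ on $\Phi_B$.

Each $\Phi_B$ is separable in the uniform norm. One can therefore fix increasing finite sets $\Psi_B\subset\Phi_B$, containing 0, whose union contains a dense subset of every $\Phi_B$. These sets do not depend on $F$.

The first lemma is a form of the variational formula for the Kullback–Leibler information, as used for estimation by Nguyen, Wainwright and Jordan (2010).

**LEMMA 1.** *Let $C_B=\max_{\varphi\in\Psi_B}J(\varphi,F)$. Then $\lim_{B\to\infty}C_B\ge C(F)$, whether or not $C(F)$ is finite.*

PROOF. Fix $T>0$. On $(0,T)\times\mathbb R$ consider the measures $\mu=dr\,F(dz)$ and $\nu=dr\,F_{1-e^{-r}}(dz)$, both of mass $T$. For $\varphi$ supported in this strip, $J(\varphi,F)=\int\varphi\,d\mu-\int(e^\varphi-1)\,d\nu$.

Let $f$ and $g$ be the densities of $\mu$ and $\nu$ with respect to $\mu+\nu$. Let $\varphi_m$ be $\log(f/g)$ truncated to $[-m,m]$. The functions $f\varphi_m-g(e^{\varphi_m}-1)$ are nonnegative and increase to $f\log(f/g)-f+g$. Hence $J(\varphi_m,F)\to\int_0^TI(1-e^{-r})\,dr$.

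Each $\varphi_m$ is the $(\mu+\nu)$-a.e. limit of a uniformly bounded sequence of Lipschitz functions with compact support in the strip. Each such function lies in some $\Phi_B$, and $J(\cdot,F)$ is continuous on $\Phi_B$. Thus $\lim C_B\ge\int_0^TI(1-e^{-r})\,dr$ for every $T$. ∎

**LEMMA 2.** *Let $\int|z|\,dF\le K$ and $\varphi\in\Phi_B$. Let $0<v\le1$ and $w=\lceil B/v\rceil$. Let $\zeta_0,\dots,\zeta_w$ be independent with laws $P_0,\dots,P_w$, and put $S=v\sum_{l=0}^w\varphi(lv,\zeta_l)$. There is a constant $c$, depending only on $K$, for which the following hold.*

(a) *If $\Delta(Q,Q')\le\varepsilon$ and $\rho(Q',F)\le\varepsilon$, then $|a(\varphi,Q)-a(\varphi,F)|+|b(\varphi,Q)-b(\varphi,F)|\le c\varepsilon e^{2B}$.*

(b) *If $\rho(P_l,F)\le\varepsilon$ for all $l$, then $|ES-a(\varphi,F)|\le c(\varepsilon+v)e^{2B}$.*

(c) *If $\rho(P_l,F_{1-e^{-lv}})\le\varepsilon$ for all $l$, then $v\log Ee^{S/v}\le b(\varphi,F)+c(\varepsilon+v)e^{2B}$.*

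PROOF. As functions of $z$, the integrands defining $a$ and $b$ have Lipschitz constant at most $Be^B$ and total variation at most $2B^2e^B$. They vanish for $r\ge B$. This gives (a).

In (b), replacing every $P_l$ by $F$ changes $ES$ by at most $v(w+1)B\varepsilon$, and $v(w+1)\le B+2$. What remains is a Riemann sum of mesh $v$ for the function $r\mapsto E\varphi(r,\xi)$, which has Lipschitz constant at most $B$.

For (c), independence and $\log y\le y-1$ give

$$v\log Ee^{S/v}\le v\sum_{l=0}^w\big(Ee^{\varphi(lv,\zeta_l)}-1\big).$$

Replacing $P_l$ by $F_{1-e^{-lv}}$ changes the right side by at most $(B+2)Be^B\varepsilon$. What remains is a Riemann sum for $b(\varphi,F)$, whose integrand has Lipschitz constant at most $(1+K)Be^B$ in $r$. ∎

The regression function will be estimated by a median of means (Nemirovsky and Yudin (1983)). To compute $\hat M_q(x)$, take $q^5$ new observations at $x$, divide them into $q^2$ groups of size $q^3$, and take a median of the group means.

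**LEMMA 3.** *Assume* (2) *and $q\ge4K^2$. Except with probability $e^{-q^2/8}+2e^{-2q^3}$,*

$$|\hat M_q(x)-M(x)|\le|x-\theta|/q,\tag{16}$$

*and the empirical law of the $q^5$ observations is within $\Delta$-distance $1/q$ of the law of $Y(x)$.*

PROOF. By Chebyshev's inequality a group mean violates the bound in (16) with probability at most $K^2/q\le\frac14$. The median violates it only if at least half of the group means do. By Hoeffding's inequality this has probability at most $e^{-q^2/8}$. For the second assertion use the inequality of Massart (1990): the empirical law of $m$ independent observations is at $\Delta$-distance more than $\varepsilon$ from their common law with probability at most $2e^{-2m\varepsilon^2}$. ∎

An estimate for which both conclusions of Lemma 3 hold will be called *accurate*.

## 4. A procedure attaining the bound

In this section a procedure is constructed which attains (5) without knowledge of $F$, $K$ or $K_1$. The exact model (3) is not needed. For $x<\theta$ let $Q_x$ be the law of $Y(x)/(x-\theta)$. Assume (2), and assume that for some law $F$

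$$\rho(Q_x,F)=O\Big(1\Big/\log\log\frac1{\theta-x}\Big)\qquad\text{as }x\uparrow\theta.\tag{17}$$

Then $F$ has mean $\alpha\ge K_1$ and second moment at most $K^2$.

Fix $0\le\gamma<1$. The procedure works in stages $j=1,2,\dots$. Stage $j$ starts from a point $x_j$, with $x_1=0$, and uses the integers

$$L=L_j=\lceil\log(j+2)\rceil,\qquad B=\lceil(\log L)^{1/3}\rceil,\qquad q=\lceil L^{1/6}\rceil.$$

It has three parts.

**(i) Calibration.** Compute $m=\hat M_L(x_j)$. If $m\ge0$, put $x_{j+1}=x_j-jm-1$ and end the stage. Otherwise compute $m'=\hat M_L(x_j+m)$. Put $\hat\alpha=(m'-m)/m$ if this is positive, and $\hat\alpha=1$ if not. Let $D=-m/\hat\alpha$, and let $\hat F$ be the empirical law of $-Y/D$ over the $L^5$ observations taken at $x_j$.

Choose the first $\varphi\in\Psi_B$ which maximizes $J(\varphi,\hat F)$. Write $\hat J=J(\varphi,\hat F)$ and $\hat a=a(\varphi,\hat F)$. If $\hat J\le4/B$, put $y^*=x_j$ and go to (iii). Otherwise put

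$$v=\frac{\hat J-3/B}{(1-\gamma)L},\qquad w=\lceil B/v\rceil,\qquad p=\lceil B^2/v\rceil.\tag{18}$$

**(ii) Advance.** Spend exactly $L^6$ observations on consecutive *runs*. The first run starts at $x_j$, and each later one starts where its predecessor ended.

A run starting at $y$ first computes $\delta=\min\{2D,-\hat M_q(y)/\hat\alpha\}$. If $\delta\le0$, it ends at $y$. Otherwise it sets

$$\hat\theta=y+\delta,\qquad z_i=\hat\theta-\delta e^{-iv}\quad(-w\le i\le p),$$

so that $z_0=y$. It takes one observation at each of $z_{-w},z_{-w+1},\dots$ in turn. Let $\zeta_i$ be the response at $z_i$ divided by $z_i-\hat\theta$. After the observation at $z_i$, for $0\le i<p$, the run moves on to $z_{i+1}$ if

$$S_i=v\sum_{l=0}^w\varphi(lv,\zeta_{i-l})\ \ge\ \hat a-1/B,\tag{19}$$

and otherwise it ends at $z_i$. A run which reaches $z_p$ ends there without a further observation, and is called *complete*.

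When the $L^6$ observations are used up, an unfinished run is abandoned. Let $y^*$ be the end point of the last finished run, or $x_j$ if there is none.

**(iii) Verification.** Compute $m^*=\hat M_L(y^*)$. If $m/L<m^*<0$, put $x_{j+1}=y^*$. Otherwise take the Robbins–Monro step $x_{j+1}=x_j-m/L$.

The sequence $X_1,X_2,\dots$ lists the levels of all the observations, including those used for estimation.

**THEOREM 2.** *Assume* (2) *and* (17)*, and let $0\le\gamma<1$. For the procedure above, with probability one, $X_n\to\theta$, $N_n=O(n^\gamma)$, and*

$$\liminf_{n\to\infty}\frac{\log n}n\,\log\frac1{|X_n-\theta|}\ge\frac{C(F)}{1-\gamma}.\tag{20}$$

*The value $C(F)=\infty$ is allowed. In particular, for $\gamma=0$ there are only finitely many overshoots.*

PROOF. Write $d_j=\theta-x_j$.

*Step 1. Convergence of the starting points.* A stage computes at most three estimates $\hat M_L$. By Lemma 3 and the Borel–Cantelli lemma, almost surely all of them are accurate from some stage on. For large $j$ an accurate estimate equals $x-\theta$ times a number in $[K_1/2,2K]$.

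It follows that, for large $j$, $x_j\ge\theta$ implies $x_{j+1}<\theta$. If $x_j<\theta$, then $m<0$. In that case acceptance of $y^*$ gives $0<d_{j+1}\le4Kd_j/(K_1L)$, and rejection gives $d_{j+1}=d_j+m/L$. Thus almost surely

$$0<d_{j+1}\le\Big(1-\frac{K_1}{2L}\Big)d_j\qquad\text{for all large }j.\tag{21}$$

Call stage $j$ *regular* if $0<d_j\le e^{-\sqrt j}$ and its estimates in (i) are accurate. By (21), almost surely all but finitely many stages are regular. Whether a stage is regular is determined by the end of (i).

In Steps 2–4 the stage is regular and probabilities are conditional on the past up to the end of (i). All order symbols there stand for nonrandom bounds as $j\to\infty$. A quantity is called *negligible* if it is $O(L^{-\kappa})$ for some fixed $\kappa>0$. Since $B^2=o(\log L)$, a negligible quantity remains negligible after multiplication by $e^{O(B^2)}$. In particular it is $o(1/B)$.

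*Step 2. Accuracy of the calibration.* By (17), uniformly for $0<\theta-x\le L^7d_j$,

$$\rho(Q_x,F)=O(1/L),\qquad M(x)=(\alpha+O(1/L))(x-\theta).\tag{22}$$

Together with (16) this gives $m=-(\alpha+O(1/L))d_j$ and $m'=(\alpha+O(1/L))(m-d_j)$. Hence

$$\hat\alpha=\alpha+O(1/L),\qquad D=(1+O(1/L))\,d_j.$$

So $\hat F$ is within $\Delta$-distance $1/L$ of the law $Q_{x_j}$ rescaled by $d_j/D$, and that law is within $\rho$-distance $O(1/L)$ of $F$. Apply Lemma 2(a) to every member of $\Psi_B$. It shows that

$$\hat a-a(\varphi,F),\qquad \hat J-J(\varphi,F),\qquad \hat J-C_B\qquad\text{are negligible}.\tag{23}$$

By Lemma 1 and $C(F)>0$, one has $\hat J>4/B$ for large $j$, so part (ii) is carried out. Since also $\hat J\le2B^2$,

$$v=L^{-1+o(1)},\qquad p=L^{1+o(1)},\qquad q^5+w=o(p).\tag{24}$$

At most $L^6$ runs are begun. None ends below its starting point $y$, and its levels $z_i$ lie between $y-2De^{B+v}$ and $y+2D$. Hence every level $x$ used or planned in the stage satisfies

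$$|x-\theta|\le L^7d_j.\tag{25}$$

Thus (22) applies to all of these levels which are below $\theta$.

*Step 3. The probability of an overshoot.* Consider a run which starts at $y\le\theta$. Condition also on the past up to the computation of $\delta$, and suppose $\delta>0$. The levels $z_i$ are then fixed. One may regard independent responses as drawn at all of them, whether or not the run gets that far.

The run can move above $\theta$ only if $z_i\le\theta<z_{i+1}$ for some $0\le i<p$, and (19) holds for this particular $i$. For $0\le l\le w$ put $u_l=(\theta-z_{i-l})/(\hat\theta-z_{i-l})$. Since $\delta e^{-(i+1)v}<\hat\theta-\theta\le\delta e^{-iv}$,

$$1-e^{-lv}\le u_l<1-e^{-(l+1)v}.$$

The variable $\zeta_{i-l}$ is $u_l$ times a variable with law $Q_{z_{i-l}}$. (If $z_i=\theta$, then $u_0=0$ and $\zeta_i=0$ by (2).) By (22) and (24), its law is within a negligible $\rho$-distance of $F_{1-e^{-lv}}$.

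Markov's inequality, Lemma 2(c) and (23) now give, for large $j$,

$$P\{S_i\ge\hat a-1/B\}\le\exp\Big\{-\frac{\hat J-2/B}v\Big\}=\exp\Big\{-(1-\gamma)L-\frac1{Bv}\Big\}\le j^{\gamma-1}e^{-\sqrt L}.$$

If no run moves above $\theta$, then $y^*\le\theta$ and the stage has no overshoot. Hence

$$P\{\text{stage }j\text{ contains an overshoot}\}\le L^6j^{\gamma-1}e^{-\sqrt L}.\tag{26}$$

*Step 4. The progress in one stage.* Consider a run which starts at $y\in[x_j,\theta)$, and put $d=\theta-y\le d_j$. Suppose that $\hat M_q(y)$ is accurate. Then $\delta=(1+O(1/q))d$, the truncation at $2D$ being inactive. So $(\hat\theta-\theta)/\delta$ is negligible. Since $\hat\theta-z_i\ge\delta e^{-B^2-v}$,

$$\frac{\theta-z_i}{\hat\theta-z_i}-1\quad\text{is negligible, uniformly for }-w\le i\le p.\tag{27}$$

Thus all the $z_i$ are below $\theta$, and the law of each $\zeta_i$ is within a negligible $\rho$-distance of $F$. By Lemma 2(b) and (23), $ES_i\ge\hat a-1/(2B)$. Each of the $w+1$ terms of $S_i$ is bounded by $vB$ in absolute value, so Hoeffding's inequality gives

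$$P\{S_i<\hat a-1/B\}\le\exp\Big\{-\frac1{8(w+1)v^2B^4}\Big\}\le e^{-\sqrt L}.$$

Add these bounds over $i$ and include the probability that $\hat M_q(y)$ is not accurate. For large $j$ it follows that, except with probability $\exp(-L^{1/4})$, (27) holds and the run, if not interrupted, is complete.

Such a run uses $q^5+w+p=(1+o(1))p$ observations. By (27) it multiplies the distance to $\theta$ by $(1+o(1))e^{-pv}$, and $pv\to\infty$. There are at most $L^6$ runs, and $p=o(L^6)$. Therefore, with probability $1-o(1)$,

$$y^*<\theta\qquad\text{and}\qquad\log\frac{d_j}{\theta-y^*}=(1+o(1))\,vL^6.$$

If in addition $m^*$ is accurate, then $m/L<m^*<0$, so $y^*$ is accepted.

Fix $0<c<C(F)/(1-\gamma)$. By (18), (23) and Lemma 1, $vL$ exceeds a fixed number larger than $c$ for all large $j$. Hence, with probability $1-o(1)$,

$$0<d_{j+1}\le d_j\exp(-cL^5).\tag{28}$$

*Step 5. Summation over the stages.* Stage $j$ has at most $4L^6$ trials, and their indices satisfy $n\ge j$. By (26), the sum of $n^{-\gamma}1\{X_n>\theta\}$ over the trials of all regular stages beyond some fixed one has expectation at most

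$$\sum_j4L_j^{12}\,j^{-1}e^{-\sqrt{L_j}}<\infty.$$

Only finitely many trials lie in the other stages. So $\sum_nn^{-\gamma}1\{X_n>\theta\}<\infty$ a.s., and this implies $N_n=O(n^\gamma)$.

By Step 4 and the strong law for bounded martingale differences, the number of regular stages $i\le j$ at which (28) fails is $o(j)$ a.s. By (21), $d_j$ is eventually decreasing. Since $L_j$ is nondecreasing and $L_j\sim\log j$, it follows that

$$\log(1/d_j)\ge(c+o(1))\,jL_j^5\qquad\text{a.s.}$$

Every sufficiently late stage has exactly $L^6+3L^5$ trials. So if trial $n$ lies in stage $j$, then $n\sim jL_j^6$ and $\log n\sim L_j$. By (25),

$$\log\frac1{|X_n-\theta|}\ge\log\frac1{d_j}-7\log L_j\ge(c+o(1))\frac n{\log n}.$$

Letting $c$ increase to $C(F)/(1-\gamma)$ proves (20), and with it $X_n\to\theta$. ∎

The model (3) satisfies (2) and (17). Thus, when $C(F)<\infty$, Theorems 1 and 2 show that this procedure satisfies (5) a.s. for almost every $\theta$.

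For example, let $\log\xi$ be normal with variance $s^2>0$. Then $I(u)=(\log u)^2/(2s^2)$, and

$$C(F)=\frac1{2s^2}\int_0^1\frac{(\log u)^2}{1-u}\,du=\frac1{s^2}\sum_{k\ge1}\frac1{k^3}=\frac{\zeta(3)}{s^2}.$$

Here the sign of a response tells without error on which side of $\theta$ the level lies, so bisection has error $O(2^{-n})$. From below, the best error is $\exp\{-(\zeta(3)/s^2+o(1))n/\log n\}$.

For the Pareto law $P\{\xi>z\}=z^{-\beta}$, $z\ge1$, with $\beta>2$, one has $I(u)=\beta\log(1/u)$ for $u<1$. Hence $C(F)=\beta\pi^2/6$.

## 5. Normal errors

If $\xi$ is normal, $I(u)$ is of order $u^{-2}$ as $u\to0$, and $C(F)=\infty$. In this section it is shown that geometric convergence from below is still impossible, and that a recursion of the form (1) has an exponent of the best order.

**THEOREM 3.** *Assume* (3)*, with $\xi$ normal with mean $\alpha>0$ and variance $s^2>0$.*

(a) *There is a finite constant $c^*=c^*(\alpha,s)$ such that, for every procedure and almost every $\theta$,*

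$$\limsup_{n\to\infty}\frac{(\log n)^{1/2}}n\log\frac1{|X_n-\theta|}\le c^*\qquad P_\theta\text{-a.s. on }\{\sup N_n<\infty\}.$$

(b) *In* (1) *take $a_n=(2s)^{-1}(\log(n+1))^{-1/2}$. Take $b_n=1/a_n$ if $n=j^2$, $j\ge2$, and more than half of the $Y_k$ with $(j-1)^2\le k<j^2$ are positive. Take $b_n=0$ otherwise. Then for every $\theta$, with probability one, $\sup N_n<\infty$ and*

$$\liminf_{n\to\infty}\frac{(\log n)^{1/2}}n\log\frac1{|X_n-\theta|}\ge\frac\alpha{2s}.$$

PROOF. (a) The notation is that of Section 2. Here

$$\ell(u,z)=\log u+\frac{(z/u-\alpha)^2-(z-\alpha)^2}{2s^2}.$$

Hence $|\ell(u,z)|\le c_0(1+z^2)|1-u|/u^2$ for $0<u\le2$, with $c_0=c_0(\alpha,s)$.

Put $\delta_n=(\log n)^{-1/2}$. Suppose that (8) holds, that $\sup N_n<\infty$, and that $t_n^*\ge cn\delta_n$ for some $c>1$ and infinitely many $n$. For these $n$ let $E_n$ be $G\cap(0,cn\delta_n]$ with the intervals $[t_k,t_k+\delta_n]$, $k\le n$, removed. By (7), $|E_n|\ge(c-1)n\delta_n-2$. So (9) gives

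$$\int_{E_n}\Lambda(t)^+dt\ge(c-1+o(1))\,n/\delta_n.$$

On the other hand,

$$\int_{E_n}\Lambda(t)^+dt\le c_0\sum_{k\le n}(1+\xi_k^2)\int_{\delta_n}^\infty\frac{e^{-r}\,dr}{(1-e^{-r})^2}\le\frac{c_0}{\delta_n}\sum_{k\le n}(1+\xi_k^2).$$

By the strong law, $c\le c^*=1+c_0(1+\alpha^2+s^2)$.

(b) The recursion reads

$$X_{n+1}-\theta=(1-a_n\xi_n)(X_n-\theta)-a_nb_n.$$

Three facts hold almost surely. First, $|a_n\xi_n|<1$ for all large $n$, since $P\{|a_n\xi_n|\ge1\}=n^{-2+o(1)}$. Second, for all large $j$ more than half of the $\xi_k$ with $(j-1)^2\le k<j^2$ are positive, by Hoeffding's inequality and $P\{\xi>0\}>\frac12$. Third, by Kolmogorov's strong law,

$$\sum_{k\le n}a_k\xi_k\sim\frac{\alpha n}{2s(\log n)^{1/2}}.\tag{29}$$

By the first fact, for large $n$, $X_n\le\theta$ implies $X_{n+1}\le\theta$. Suppose that $X_n>\theta$ for all large $n$. Then $X_{n+1}-\theta\le e^{-a_n\xi_n}(X_n-\theta)$, so $X_n\to\theta$ by (29). By the second fact, $a_nb_n=1$ at every large square $n$. At such $n$, $X_{n+1}-\theta\le2(X_n-\theta)-1<0$, a contradiction.

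Hence $X_n\le\theta$ for all large $n$. The second fact then shows that $b_n=0$ eventually. From then on $0\le\theta-X_{n+1}\le e^{-a_n\xi_n}(\theta-X_n)$, and (29) gives the assertion. ∎

REMARK 1. The null set in Theorems 1 and 3(a) cannot be dispensed with. A procedure may start at a point $\theta_0$ and stay there as long as all the responses are zero. It then has no error when $\theta=\theta_0$.

REMARK 2. Anbar assumes that a central moment of $Y(x)$ of order greater than 2 is bounded in $x$. In (3) this fails for large $|x|$, but the lower bounds do not depend on that. Let $\theta$ be interior to a known compact interval, let $\bar x$ be the point of the interval nearest to $x$, and take $Y(x)=\alpha(x-\bar x)+(\bar x-\theta)\xi$. For the lognormal, Pareto and normal laws above, this family has $M(x)=\alpha(x-\theta)$ and meets his conditions with $\sigma=0$. Any procedure $X_n$ for it yields a procedure $\bar X_n$ for (3), with the same overshoots and no larger errors. Theorems 1 and 3(a) therefore apply within his class.

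REMARK 3. The procedure of Section 4 serves to identify the constant in (5), and nothing is claimed about its behavior for moderate $n$. The best constant in Theorem 3, and the best order for other laws with $C(F)=\infty$, are not determined here.
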